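# MAT Learners for Tree Series over Noncommutative Semifields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal deterministic weighted tree automata are known to be learnable from a minimal adequate teacher if the weights form a commutative semifield. We replace commutativity by a bound on the length of chains of centralizers, and show that polynomially many queries suffice for each fixed bound. This covers free groups, the quaternions, and all matrix groups. Without such a bound, learning can be impossible. We also show that minimization is NP-hard over every noncommutative semifield.

## 1 Introduction

This paper is concerned with the inference of deterministic weighted bottom-up tree automata (dwta) whose weights need not commute. Such an automaton assigns states to the nodes of a tree and multiplies the weights of the transitions in post-order [10]. If the weights are words, regarded as elements of a free group, it is a tree-to-word transducer. If they are quaternions or invertible matrices, it composes transformations in the order prescribed by the tree.

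We work in Angluin's model of a *minimal adequate teacher* (MAT) [2], which Sakakibara carried over to trees [22]. Learners for dwta were given by Drewes and Vogler [8] and by Maletti [18]. Drewes, Högberg, and Maletti placed them in a common framework. Their main result [7, Theorem 6 and Corollary 8] is that, over a commutative semifield, a MAT learner finds a minimal dwta for every series that has a dwta. The proof rests on Borchardt's Myhill-Nerode theorem [6], which needs commutativity, as does the recent characterization in [11].

For strings, this assumption can be dropped. Vilar learns subsequential transducers [24], and Aristote treats output monoids that include all groups [3]. There, the weight of a prefix is always a left factor of the result. The weight of a subtree, however, is multiplied from both sides, and the usual congruence can have infinite index even for an automaton with one state (Example 1).

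The closest results for trees concern other models. Top-down tree-to-word transducers are learned from examples in [15], and single-state ones from queries in [20]. The learners for multiplicity tree automata [13, 19] can be applied to the entries of matrix weights, but they produce nondeterministic automata over the underlying field. Constraint solving has been used to learn string automata over other semirings [9]. To our knowledge, no polynomial query bound is known for learning dwta over noncommutative semifields such as the quaternions or those given by free groups.

We prove such a bound whenever the multiplicative group has finite *centralizer dimension* $d$. Commutativity is the case $d=0$. Suppose that the target has a total dwta with $n$ states over an alphabet $\Sigma$ of maximal rank $r$, and that counterexamples have size at most $\ell$. Our learner submits only dwta and returns a minimal one, using
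$$O\big((d+1)n^2\big)\quad\text{and}\quad O\Big((d+1)^2n^4\big(|\Sigma|(2n+2)^{3(d+1)r}+\ell\big)\Big)$$
equivalence and coefficient queries, respectively (Theorem 19). For a fixed semifield, this is polynomial in $\ell$ and the size of the full transition table.

This is a bound on queries. The learner solves systems of equations over the group, and its final minimization is an NP-hard task. If hypotheses may place weights between the subtrees and minimality is not required, then the number of computation steps is polynomial as well (Corollary 16). That version also works for automata with any fixed number of weight registers.

In place of congruence classes, we use overlapping sets of rows, called flats, and form a flat only when a counting argument shows that it lies within the span of a single target state. Several ingredients have precedents. Finite unions of subspaces serve as state sets in the work of Bell and Smertnig [4] and of Benalioua, Lhote, and Reynier [5] on string automata over fields. The counting argument adapts the kernelization of Langerman and Morin [14], and a similar merging step occurs in [5]. For a free group and a single coordinate, our flats are the sets used by Löbel, Luttenberger, and Seidl to decide equivalence of transducers [16].

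The paper is organized as follows. Section 2 fixes notation. Section 3 introduces flats, and Section 4 a data type for maintaining them. Section 5 presents the learner for register automata, from which Section 6 derives the main theorem. Section 7 contains the two negative results.

## 2 Preliminaries

We write $[k]$ for $\{1,\dots,k\}$. A *semifield* is a semiring $\mathbb S$ whose nonzero elements form a group $G$ under multiplication. This group need not be abelian. Deterministic automata do not use addition, so our results apply to any group with an absorbing zero adjoined.

The *centralizer* of $Y\subseteq G$ is $Z(Y)=\{g\in G\mid gy=yg\text{ for all }y\in Y\}$. The *centralizer dimension* $d$ of $\mathbb S$ is the supremum of all $m$ for which there is a chain $Z(Y_0)\supsetneq\dots\supsetneq Z(Y_m)$ (cf. [21]). Here are the main examples.

- We have $d=0$ exactly if $G$ is abelian.
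- In a nonabelian free group, the centralizers are the group itself, its maximal cyclic subgroups, and the trivial group. Thus $d=2$. A free group can be totally ordered, and then yields a semifield with maximum as addition.
- If $G$ consists of units of a $k$-dimensional algebra over a field, then $d<k$, because $Z(Y)$ depends only on the linear span of $Y\cup\{1\}$. This covers matrix groups and finite-dimensional division algebras. For the quaternions, $d=2$.

Until Section 7, $d$ is finite and known to the learner.

### Trees and Weighted Tree Automata

Let $\Sigma$ be a finite ranked alphabet with maximal rank $r$, and let $\Sigma_k$ be its set of symbols of rank $k$. We assume $\Sigma_0\neq\emptyset$. The set of trees is $\mathrm T_\Sigma$. A *context* $c$ is a tree with exactly one occurrence of an additional leaf $\Box$, and $ct$ results from replacing this leaf by the tree or context $t$. Trees are stored with sharing, so the *size* of a tree is its number of distinct subtrees. For sets of trees, we put $f[X_1,\dots,X_k]=\{f[t_1,\dots,t_k]\mid t_i\in X_i\}$.

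A *dwta* $A=(\Sigma,Q,\delta,\lambda)$ has a finite state set $Q$, final weights $\lambda\colon Q\to\mathbb S$, and a partial map $\delta$ that sends expressions $f[q_1,\dots,q_k]$ to $Q\times G$. If each $t_i$ reaches $q_i$ and $\delta(f[q_1,\dots,q_k])=(q,a)$, then $t=f[t_1,\dots,t_k]$ reaches $q$, and
$$\mathrm{wt}(t)=\mathrm{wt}(t_1)\cdots\mathrm{wt}(t_k)\cdot a,\qquad A(t)=\mathrm{wt}(t)\cdot\lambda(q).$$
If $t$ reaches no state, then $A(t)=0$. We denote the set of trees reaching $q$ by $T_q$. A dwta is *minimal* if no equivalent dwta has fewer states. One additional state suffices to make $\delta$ total.

Suppose that a total dwta computes $\psi\colon\mathrm T_\Sigma\to\mathbb S$. For every context $c$ and state $q$, there is $R(c,q)\in\mathbb S$ with
$$\psi(ct)=L(c)\cdot\mathrm{wt}(t)\cdot R(c,q)\qquad\text{for all }t\in T_q.\tag{1}$$
Here $L(c)\in G$ is the left-to-right product of the weights of the maximal subtrees to the left of the path to $\Box$. In particular, $L(c)$ does not depend on $q$.

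**Example 1.** Let $G$ be the free group on $x,z$, and let $\Sigma$ consist of leaves $x,z$ and a binary symbol $f$. A dwta with one state computes the series $\psi$ that maps each tree to its word of leaves. Suppose that $\psi(cs)=a\cdot\psi(ct)$ for all $c$, as in the congruence of [6, 7]. The contexts $\Box$, $f[x,\Box]$, and $f[z,\Box]$ show that $a$ commutes with $x$ and $z$. Hence $a=1$, and there are infinitely many classes.

### Monomials and Register Automata

A *monomial* in vector variables $y_1,\dots,y_k$ is an expression
$$a_0\,y_1(j_1)\,a_1\cdots y_k(j_k)\,a_k$$
with constants $a_0,\dots,a_k\in\mathbb S$. It reads one coordinate of each argument, in the given order. A *monomial map* is a vector-valued map whose coordinates are monomials.

**Definition 2 (cf. [1]).** Let $w\ge1$. A *$w$-register automaton* has a finite state set. To every expression $f[q_1,\dots,q_k]$ it assigns a state and a monomial map $(G^w)^k\to G^w$. Bottom-up evaluation gives each tree $t$ a state and a vector $\mathrm{reg}(t)\in G^w$. Each state also carries a unary monomial, whose value at $\mathrm{reg}(t)$ is the coefficient of $t$.

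A total dwta is a special 1-register automaton. If a register automaton computes $\psi$, then induction on the depth of $\Box$ gives unary monomials $m_{c,q}$ such that
$$\psi(ct)=m_{c,q}(\mathrm{reg}(t))\qquad\text{for all }t\in T_q.\tag{2}$$

### The Teacher and the Cost of Computation

A *coefficient query* for $t$ is answered by $\psi(t)$. An *equivalence query* for an automaton $H$ is answered by $\bot$ if $H$ computes $\psi$, and otherwise by a tree $t$ with $H(t)\ne\psi(t)$. We let $\ell$ bound the size of these counterexamples.

When counting steps, we charge unit cost for products, inverses, equality tests, and the following operations.

- **(O1)** Given $g_1,\dots,g_k,g'_1,\dots,g'_k\in G$, find $\alpha\in G$ with $\alpha g_i\alpha^{-1}=g_i'$ for all $i$, or report that there is none.
- **(O2)** Decide whether $g\in Z(Z(\{g_1,\dots,g_k\}))$.

Both are trivial in abelian groups and elementary in free groups. In finite-dimensional division algebras they amount to linear algebra. Section 6 uses one more operation.

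- **(O3)** Solve a finite system of equations with constants over $G$, or report that it has no solution.

For free groups, this is possible by Makanin's algorithm [17]. For the quaternions, it is a problem in the existential theory of the reals. Our query bounds do not depend on how the three operations are carried out.

## 3 Flats

Let $I$ be a finite nonempty set. The *support* of $y\in\mathbb S^I$ is $\{i\mid y(i)\neq0\}$. A set of vectors is *uniform* if it is nonempty and its elements have the same support.

**Definition 3.** A *link* from $i$ to $j$ is an equation $y(j)=\alpha\,y(i)\,\beta$ with $\alpha,\beta\in G$, where $i=j$ is allowed. A *flat* is a nonempty set consisting of all vectors that have a prescribed support $D$ and satisfy a prescribed set of links between indices in $D$.

Nonempty intersections of flats are flats. A uniform set $Y$ lies in a smallest flat $\langle Y\rangle$, its *span*, which is defined by all links that hold on $Y$. Being joined by such a link is an equivalence relation on the support. Its classes are the *blocks* of $Y$, and their number is the *width* of $Y$. Passing to a subset cannot increase the width.

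Fix $y_0\in Y$. A link $y(j)=\alpha\,y(i)\,\beta$ between indices in the support holds on $Y$ if and only if it holds for $y_0$ and
$$y(j)\,y_0(j)^{-1}=\alpha\cdot y(i)\,y_0(i)^{-1}\cdot\alpha^{-1}\qquad\text{for all }y\in Y.\tag{3}$$
For $i=j$, condition (3) says that $\alpha$ belongs to
$$Z_i(Y)=Z(\{y(i)\,y_0(i)^{-1}\mid y\in Y\}).$$

From now on, let $h=w(d+1)$.

**Lemma 4.** *A chain of flats of width at most $w$ has at most $h$ members.*

*Proof.* Let $P_0\subsetneq\dots\subsetneq P_m$ be such a chain, and take $y_0\in P_0$. Let $J$ contain one index from each block of $P_m$. As we move up the chain, the partition into blocks can only become finer, and the groups $Z_i$ with $i\in J$ can only shrink.

Suppose that none of them changes from $P_s$ to $P_{s+1}$, and consider a link valid on $P_s$. Its two indices lie in one block of $P_{s+1}$, and that block contains some $i\in J$. On $P_{s+1}$, both coordinates can be expressed through $y(i)$. The link is therefore equivalent on $P_{s+1}$ to a link from $i$ to $i$. The latter holds on $P_s$, and hence on $P_{s+1}$ by (3). Thus $P_{s+1}=P_s$, a contradiction.

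The partition changes at most $w-1$ times, and each of the at most $w$ centralizers changes at most $d$ times. So $m\le w-1+wd$. □

For finite $Y$, (3) shows that (O1) finds the blocks, together with links from a representative of each block to its other indices. A vector $y$ belongs to $\langle Y\rangle$ exactly if it has the right support, satisfies these links, and has $y(i)y_0(i)^{-1}\in Z(Z_i(Y))$ for every representative $i$. Hence (O2) lets us decide membership in spans and inclusion between them.

**Definition 5.** Let $N\geq1$. A uniform set $Y$ is *$N$-irreducible* if, whenever at most $N$ flats cover $Y$, one of them contains $Y$.

Singletons are $N$-irreducible. Part (d) of the next lemma shows that transitions preserve this property with the same $N$.

**Lemma 6.** *Let $Y_1,\dots,Y_k$ be uniform, and let $F$ be a monomial map with $k$ arguments.*

*(a) Two monomials that agree on $\prod_iY_i$ agree on $\prod_i\langle Y_i\rangle$.*

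*(b) The set $Y=F(Y_1,\dots,Y_k)$ is uniform, and $F(\langle Y_1\rangle,\dots,\langle Y_k\rangle)\subseteq\langle Y\rangle$.*

*(c) If $k=1$ and $P,P'$ are flats, then $P\cap F^{-1}(P')$ is empty or a flat.*

*(d) If all $Y_i$ are $N$-irreducible, then so is $Y$.*

*Proof.* On a product of flats, a monomial vanishes everywhere or nowhere. Consequently, an equation between two unary monomials on a flat holds everywhere, holds nowhere, or is equivalent to a link. This gives (a), by enlarging one argument at a time.

It also follows that $F$ has constant support on a product of flats. Substituting $F$ into a link gives an equation between monomials, which proves (b) and (c).

For (d), take a cover of $Y$ by at most $N$ flats. We show by downward induction on $i$ that, for all $y_1\in Y_1,\dots,y_i\in Y_i$, one of these flats contains $F(y_1,\dots,y_i,Y_{i+1},\dots,Y_k)$. This is clear for $i=k$.

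To pass from $i$ to $i-1$, fix $y_1,\dots,y_{i-1}$. For each flat $P$ of the cover, consider
$$\{y\in\langle Y_i\rangle\mid F(y_1,\dots,y_{i-1},y,Y_{i+1},\dots,Y_k)\subseteq P\}.$$
This is an intersection of sets as in (c), so it is empty or a flat. By induction these sets cover $Y_i$, and hence one of them contains $Y_i$. The case $i=0$ is the assertion. □

## 4 A data type for covers by flats

Fix $N\ge1$, and let $b=(N+2)^{h-1}$. Our data type is a list $\mathcal X$ of finite uniform sets of width at most $w$. Members are appended but never removed. For a flat $P$, let $\#P$ be the number of members contained in $P$.

**Definition 7 (cf. [14]).** A flat $P$ of width at most $w$ is *crowded* if $\#P\geq1$ and $\#P>N\cdot\#P'$ for every flat $P'\subsetneq P$.

---

**Algorithm 1** Function $\mathrm{Insert}(\mathcal X,Y)$

*Pre-condition:* $Y$ is finite and uniform, and has width at most $w$.

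*Post-condition:* the returned member $X$ satisfies $Y\subseteq\langle X\rangle$.

1. If $Y\subseteq\langle X\rangle$ for some member $X$, return $X$.
2. If some crowded flat contains $Y$, choose a maximal such flat $P$. Append the union of all members contained in $P$, and return it.
3. Otherwise, append $Y$ and return it.

---

**Lemma 8.** *Insert meets its post-condition. If $\mathcal X$ is obtained from the empty list by calls of Insert, then the following hold.*

*(a) If all inserted sets are $N$-irreducible, then so are all members.*

*(b) Every flat $P$ of width at most $w$ satisfies $\#P\le b$.*

*(c) If all inserted sets have at most $b$ elements, then all members have at most $b^2$ elements.*

*Proof.* Let $P$ be crowded, and let $U$ be the union of the members it contains. Since $\#\langle U\rangle=\#P$, we have $\langle U\rangle=P$. This gives the post-condition.

For (a), suppose that these members are $N$-irreducible and that at most $N$ flats cover $U$. Each member lies in one of the flats, so one flat $P'$ satisfies $\#(P\cap P')\ge\#P/N$. As $P$ is crowded, $P\cap P'=P$. Thus $U$ is $N$-irreducible, and (a) follows by induction.

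For (b), note first that once a member spans $P$, no further member $X\subseteq P$ is appended. Otherwise we would have $Y\subseteq\langle X\rangle\subseteq P$, and line 1 would have applied.

Let $j$ be the largest number of flats in a chain whose greatest element is $P$. By Lemma 4, $j\le h$. We prove $\#P\le(N+2)^{j-1}$ by induction on $j$. If $j=1$, the first member inside $P$ spans it.

If $j>1$, each proper subflat always contains at most $\beta=(N+2)^{j-2}$ members. Suppose that $\#P=N\beta+1$ and that a further member $X\subseteq P$ is appended. At that moment, $P$ is crowded and contains $Y$. So line 2 applies, and maximality forces $\langle X\rangle=P$. Therefore $\#P$ never exceeds $N\beta+2\le(N+2)\beta$.

Finally, every member $X$ is a union of members appended in line 3. These lie in $\langle X\rangle$, so there are at most $b$ of them. This proves (c). □

By Lemma 4, a flat of width at most $w$ that is spanned by members is spanned by at most $h$ of them. Crowded flats are of this kind, and it suffices to test subflats of this kind in Definition 7. For fixed $h$, Insert therefore takes polynomially many steps.

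We also use the data type to shrink sets. Let $Y$ satisfy the pre-condition of Insert. To obtain $\mathrm{Thin}(Y)$, insert the singletons $\{y\}$ with $y\in Y$ into a new empty list, and take the union of its members.

**Lemma 9.** *The set $\mathrm{Thin}(Y)\subseteq Y$ has at most $b$ elements and spans $\langle Y\rangle$. It is $N$-irreducible if $Y$ is.*

*Proof.* All members lie in $\langle Y\rangle$, so there are at most $b$ of them. Each contributes at most one new element to the union.

Every $y\in Y$ lies in the span of a member, and all members are $N$-irreducible. Hence any family of at most $N$ flats that covers $\mathrm{Thin}(Y)$ also covers $Y$. Both remaining claims follow. □

## 5 A MAT learner for register automata

The learner knows $w$ and uses $N$ as a guess for the number of states. It maintains a finite set $C$ of contexts with $\Box\in C$. The *row* of a tree is
$$\mathrm{row}(t)=(\psi(ct))_{c\in C}.$$
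We apply Sections 3 and 4 to sets of trees through their rows. For instance, $\langle X\rangle$ is the span of the rows of $X$.

In this section, $\psi$ is computed by a fixed $w$-register automaton with $n$ states.

**Lemma 10.** *Every nonempty $T_q$ is uniform and has width at most $w$. If $N\ge n$ and $X$ is an $N$-irreducible set of trees, then $\langle X\rangle=\langle X\cap T_q\rangle\subseteq\langle T_q\rangle$ for some $q$.*

*Proof.* The first claim follows from (2), since registers are nonzero and nonzero coordinates that read the same register are linked. For the second, cover $X$ by the spans of the nonempty sets $X\cap T_q$. □

A context $e$ is *explained* on a uniform set $X$ if there is a unary monomial $m$ with $\psi(et)=m(\mathrm{row}(t))$ for all $t\in X$. For finite $X$, this can be decided, and $m$ found, by (O1).

We call $e$ *refining* if it is unexplained on some set that has the same span as an $N$-irreducible set of trees. A refining context cannot belong to $C$.

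For finite uniform sets $X_i$, the function $\mathrm{Check}(f,X_1,\dots,X_k)$ inspects the contexts
$$c\,f[t_1,\dots,t_{i-1},\Box,t_{i+1},\dots,t_k]\qquad(c\in C,\ i\in[k],\ t_j\in X_j).$$
It returns one that is unexplained on the corresponding $X_i$, or $\bot$ if there is none. Besides the rows of the $X_i$, it needs only those of $f[X_1,\dots,X_k]$.

A monomial map $F$ *fits* $(f,X_1,\dots,X_k)$ if
$$\mathrm{row}(f[t_1,\dots,t_k])=F(\mathrm{row}(t_1),\dots,\mathrm{row}(t_k))\qquad\text{for all }t_i\in X_i.$$

**Lemma 11.** *Let $\mathrm{Check}(f,X_1,\dots,X_k)=\bot$, and let $X_i'\subseteq X_i$ span $\langle X_i\rangle$ for each $i$. If $F$ fits $(f,X'_1,\dots,X'_k)$, then it fits $(f,X_1,\dots,X_k)$.*

*Proof.* Replace the sets $X_i'$ by $X_i$ one at a time. Fix a coordinate $c$ and all arguments except $t_i$. Since Check returned $\bot$, both sides of the required equation are unary monomials in $\mathrm{row}(t_i)$ on $X_i$. They agree on $X_i'$, and hence on $X_i$ by Lemma 6(a). □

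When Check returns $\bot$, we construct a candidate for $F$ as follows. Choose base trees $s_i\in X_i$. For $c\in C$, let $z=\psi(cf[s_1,\dots,s_k])$, and let $m_i$ explain $cf[s_1,\dots,s_{i-1},\Box,s_{i+1},\dots,s_k]$ on $X_i$. Define the $c$-coordinate of $F$ to be the monomial
$$F_c(y_1,\dots,y_k)=\begin{cases}\big(m_1(y_1)z^{-1}\big)\cdots\big(m_k(y_k)z^{-1}\big)\,z&\text{if }z\ne0,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 12.** *Let $N\ge n$, let all $X_i$ be $N$-irreducible, and let $\mathrm{Check}(f,X_1,\dots,X_k)=\bot$. Then the map (4) fits $(f,X_1,\dots,X_k)$.*

*Proof.* Consider a monomial $p=a_0y_1(j_1)a_1\cdots y_k(j_k)a_k$ and vectors $x_1,\dots,x_k$ with $z=p(x_1,\dots,x_k)\neq0$. Put $u_1=a_0$ and $u_{i+1}=u_i\,x_i(j_i)\,a_i$. Then $u_{k+1}=z$, and
$$p(x_1,\dots,y_i,\dots,x_k)\,z^{-1}=u_i\,y_i(j_i)\,a_i\,u_{i+1}^{-1}.$$
Multiplying these equations from left to right gives
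$$p(y_1,\dots,y_k)=\Big(\prod_{i=1}^k p(x_1,\dots,y_i,\dots,x_k)\,z^{-1}\Big)\,z.\tag{5}$$

By Lemma 10, there are sets $X_i'=X_i\cap T_{q_i}$ that span $\langle X_i\rangle$. On their product, $\psi(cf[t_1,\dots,t_k])$ is a monomial in $\mathrm{reg}(t_1),\dots,\mathrm{reg}(t_k)$, which vanishes everywhere or nowhere. By (5), the map (4) formed with base trees from the $X_i'$ fits $(f,X_1',\dots,X_k')$. By Lemma 11, it fits $(f,X_1,\dots,X_k)$.

Thus $\psi(cf[t_1,\dots,t_k])$ is a monomial in the rows on all of $\prod_iX_i$. It again vanishes everywhere or nowhere, and a second application of (5) shows that (4) fits for every choice of base trees. □

Algorithm 2 uses these maps to construct a hypothesis whose states are the members of $\mathcal X$.

---

**Algorithm 2** Function $\mathrm{Build}(C)$

*Post-condition:* unless the call fails, it returns a refining context or a hypothesis.

1. Let $\mathcal X$ be the empty list.
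2. While some $f[X_1,\dots,X_k]$ with $f\in\Sigma_k$ and $X_1,\dots,X_k\in\mathcal X$ has no transition:
   - If $\mathrm{Check}(f,X_1,\dots,X_k)$ yields a context, return it.
   - Form $F$ by (4), and let $Y=f[X_1,\dots,X_k]$.
   - Fail if $F$ does not fit or if the width of $Y$ exceeds $w$.
   - Let $X=\mathrm{Insert}(\mathcal X,\mathrm{Thin}(Y))$. Fail if $|\mathcal X|>Nb$.
   - Record the transition $f[X_1,\dots,X_k]\to(X,F)$.
3. Return the hypothesis $H$ consisting of $\mathcal X$ and the recorded transitions.

---

Evaluating the transitions of $H$ bottom-up assigns to each tree $t$ a state and a *predicted row* $\mathrm{pred}(t)\in\mathbb S^C$. We put $H(t)=\mathrm{pred}(t)(\Box)$.

**Lemma 13.** *Build terminates and meets its post-condition, and it does not fail if $N\geq n$. All members of $\mathcal X$ are $N$-irreducible. If $t$ reaches $X$ in a returned hypothesis $H$, then $\mathrm{pred}(t)\in\langle X\rangle$. Moreover, $H$ can be written as a $w$-register automaton with the same states.*

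*Proof.* The bound on $|\mathcal X|$ ensures termination. A set $Y$ is used only if $F$ fits. Hence Lemmas 6(d), 8(a), and 9 show inductively that all these sets and all members are $N$-irreducible. In particular, a returned context is refining.

Let $N\ge n$. Then $F$ always fits by Lemma 12. By Lemma 10, every $Y$ and every member lies in one of the at most $n$ flats $\langle T_q\rangle$. So the width of $Y$ is at most $w$, and $|\mathcal X|\le nb$ by Lemma 8(b).

For every recorded transition, Lemmas 6(b) and 9 give
$$F(\langle X_1\rangle,\dots,\langle X_k\rangle)\subseteq\langle Y\rangle\subseteq\langle X\rangle.$$
This proves the claim about $\mathrm{pred}$ by induction.

In state $X$, it therefore suffices to store one coordinate of $\mathrm{pred}(t)$ for each block of $X$. The other coordinates are zero or are recovered through links. For $c$ in the support of $X$, the monomial $F_c$ does not vanish, so it has nonzero constants and reads only nonzero coordinates. Substituting the links gives updates as in Definition 2. Surplus registers are updated arbitrarily. □

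Algorithm 3 is the learner. It calls a function Extend, described below, which has to turn a counterexample into a refining context.

---

**Algorithm 3** Learn a $w$-register automaton for $\psi$

*Post-condition:* the returned automaton computes $\psi$.

For $N=1,2,4,\dots$, set $C=\{\Box\}$ and repeat the following while $|C|\le hN^2+1$.

1. Run $\mathrm{Build}(C)$. If it fails, proceed to the next $N$.
2. If it returns a hypothesis $H$, ask an equivalence query. Return $H$ if the answer is $\bot$. Otherwise, call $\mathrm{Extend}(H,t)$ with the counterexample $t$.
3. Add to $C$ the context obtained from Build or Extend.

---

**Theorem 14.** *Suppose that Extend always returns a refining context. If Algorithm 3 reaches a value $N\ge n$, then it returns an automaton computing $\psi$ after adding at most $hn^2$ contexts, without increasing $N$ again.*

*Proof.* Build does not fail, so it suffices to bound the number of refining contexts added. Fix the monomials $m_{c,q}$ of (2). We use two measures of progress.

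First, say that $C$ *reads* the pair $(q,j)$ if $m_{c,q}(y)=\alpha\,y(j)\,\beta$ for some $c\in C$ and $\alpha,\beta\in G$. Second, for distinct reachable states $p,q$, let
$$V_{p,q}=\{v\in G^w\mid (m_{c,p}(v))_{c\in C}\in\langle T_q\rangle\}.$$
By Lemma 6(c), this set is empty or a flat, and its width is at most $w$. When $C$ grows, pairs that are read remain so. The sets $V_{p,q}$ can only shrink, since the support conditions and links on the old coordinates remain valid on $T_q$.

Let $e$ be refining. By Lemma 10, $e$ is unexplained on a set $X$ whose rows lie in some $\langle T_q\rangle$. There are two cases.

- Suppose that $e$ is unexplained on $T_q$. Then $m_{e,q}(y)=\alpha\,y(j)\,\beta$ with $\alpha,\beta\in G$. If $C$ read $(q,j)$, then $\mathrm{reg}(t)(j)$ would be a monomial in $\mathrm{row}(t)$ on $T_q$, and $e$ would be explained there. So adding $e$ makes $C$ read a new pair.

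- Suppose that a monomial $m$ explains $e$ on $T_q$. Some $t\in X$ satisfies $\psi(et)\ne m(\mathrm{row}(t))$, and its state $p$ differs from $q$. Before $e$ is added, $\mathrm{reg}(t)\in V_{p,q}$. Afterwards, the equation $y(e)=m(y)$ holds on the new span of $T_q$ by Lemma 6(a), but fails for the new row of $t$. So $V_{p,q}$ shrinks strictly.

The first case occurs at most $nw$ times. By Lemma 4, each $V_{p,q}$ shrinks at most $h$ times, including a possible last step to the empty set. The total is at most $nw+n(n-1)h\le hn^2$. □

It remains to supply Extend. Like contradiction backtracking [7, 23], it looks for a smallest offending subtree. Here a subtree offends if its predicted row is wrong.

---

**Algorithm 4** Function $\mathrm{Extend}(H,t)$

*Pre-condition:* $H(t)\neq\psi(t)$.

*Post-condition:* a refining context is returned.

1. Find a minimal subtree $u=f[u_1,\dots,u_k]$ of $t$ with $\mathrm{pred}(u)\ne\mathrm{row}(u)$.
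2. Let $X_i$ be the state that $u_i$ reaches in $H$.
3. Return $\mathrm{Check}(f,X_1\cup\{u_1\},\dots,X_k\cup\{u_k\})$.

---

**Lemma 15.** *Extend meets its post-condition.*

*Proof.* The subtree $u$ exists because $\mathrm{pred}(t)$ and $\mathrm{row}(t)$ differ at $\Box$. By minimality and Lemma 13, $\mathrm{row}(u_i)=\mathrm{pred}(u_i)\in\langle X_i\rangle$. Thus $X_i\cup\{u_i\}$ has the same span as $X_i$, and any context found by Check is refining.

Suppose that Check returns $\bot$. The map $F$ recorded for $f[X_1,\dots,X_k]$ then fits the enlarged sets by Lemma 11. This gives
$$\mathrm{row}(u)=F(\mathrm{row}(u_1),\dots,\mathrm{row}(u_k))=\mathrm{pred}(u),$$
a contradiction. □

**Corollary 16 (of Theorem 14).** *Let $\psi$ be computed by a $w$-register automaton with $n$ states, and let $h=w(d+1)$. Algorithm 3 returns a $w$-register automaton for $\psi$. Its hypotheses have at most $(2n+2)^h$ states. It asks $O(hn^2)$ equivalence queries and*
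$$O\Big(h^2n^4\big(|\Sigma|(2n+2)^{3hr}+\ell\big)\Big)$$
*coefficient queries. For fixed $h$, its number of steps is polynomial in $n$, $|\Sigma|(n+1)^r$, and $\ell$.*

*Proof.* The last value of $N$ is less than $2n$. For each $N$, both the number of rounds and the length of a row are at most $hN^2+1$. Each round asks at most one equivalence query, with a hypothesis of at most $Nb\le(N+2)^h$ states.

A call of Build treats at most $|\Sigma|(Nb)^r$ transitions. By Lemma 8(c), each requires at most $b^{2r}$ rows. Extend requires at most $\ell+(b^2+1)^r$ rows. Both $Nb^3$ and $b^2+1$ are at most $(N+2)^{3h}$. Summing over the powers of two gives the query bounds.

The bound on the number of steps follows from the remarks after Lemmas 4 and 8. All trees and contexts have polynomial size, since they are assembled from stored ones with sharing. □

## 6 Learning minimal dwta

We now take $w=1$. A 1-register automaton may place constants before and between the weights of the subtrees, which a dwta cannot do. We first remove these constants from the hypotheses, and then minimize.

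### 6.1 Turning hypotheses into dwta

Let $H$ be returned by Build. Call a state *nonzero* if its support is nonempty. If a transition has a nonzero target, then all its sources are nonzero.

For each nonzero state $X$, choose $c_X$ in its support. Introduce unknowns $u_X,v_X\in G$, and put
$$\omega_X(t)=u_X\,\psi(c_Xt)\,v_X.$$
For each transition $\tau\colon f[X_1,\dots,X_k]\to(X,F)$ with nonzero target, introduce an unknown $a_\tau\in G$ and the equations
$$\omega_X(f[t_1,\dots,t_k])=\omega_{X_1}(t_1)\cdots\omega_{X_k}(t_k)\,a_\tau\qquad(t_i\in X_i).\tag{6}$$
For each $X$ whose support contains $\Box$, introduce an unknown $\lambda_X\in G$ and the equations
$$\psi(t)=\omega_X(t)\,\lambda_X\qquad(t\in X).\tag{7}$$
We denote this finite system by $E(H)$. All its constants have already been obtained by Build.

**Lemma 17.** *Every solution of $E(H)$ yields a dwta equivalent to $H$ whose states are the nonzero states of $H$. If $\psi$ is computed by a total dwta with $n\le N$ states, then $E(H)$ has a solution.*

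*Proof.* Fix values for the unknowns. Since $F$ fits, both sides of (6) are monomials in the rows of the $t_i$. The same holds for (7) and the row of $t$. By Lemma 6(a), these equations extend from spanning sets to their spans. We use this in both parts.

Given a solution, let $B$ have the nonzero states of $H$ and the transitions between them, with weights $a_\tau$. Its final weights are $\lambda_X$ where this is defined, and $0$ elsewhere. Predicted rows lie in the spans of their states. Hence (6) shows inductively that a tree reaching a nonzero state $X$ in $H$ also reaches it in $B$, with weight
$$u_X\cdot\mathrm{pred}(t)(c_X)\cdot v_X.$$
If $\Box$ is in the support of $X$, then (7) gives $B(t)=H(t)$. In all other cases, both coefficients are zero.

For the second claim, let $(\Sigma,Q,\delta,\lambda)$ be the target. By Lemma 10, every nonzero $X$ has a state $q_X$ such that $X'=X\cap T_{q_X}$ spans $\langle X\rangle$. With the notation of (1), set
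$$u_X=L(c_X)^{-1},\qquad v_X=R(c_X,q_X)^{-1}.$$
The second inverse exists because $c_X$ is in the support of $X$. Then $\omega_X(t)=\mathrm{wt}(t)$ on $X'$. Thus $\lambda_X=\lambda(q_X)$ satisfies (7) on $X'$, and hence on $X$.

For a transition $\tau$ as in (6), let $\delta(f[q_{X_1},\dots,q_{X_k}])=(q,a)$. The state $q$ may differ from $q_X$. However, $L(c_X)$ is the same for both, so for all $t_i\in X_i'$ we have
$$\omega_X(f[t_1,\dots,t_k])=\mathrm{wt}(t_1)\cdots\mathrm{wt}(t_k)\cdot a\,R(c_X,q)\,v_X.$$
This value is nonzero, since the row of $f[t_1,\dots,t_k]$ lies in $\langle X\rangle$. Therefore $a_\tau=a\,R(c_X,q)\,v_X$ belongs to $G$. It satisfies (6) on $\prod_iX_i'$, and hence on $\prod_iX_i$. □

Note that the lemma applies to intermediate hypotheses, which need not compute $\psi$.

### 6.2 Equivalence and minimization

Once a dwta for $\psi$ is known, minimization needs no teacher. The next lemma reduces it to finite systems of equations.

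**Lemma 18.** *Two dwta with $n_1$ and $n_2$ states are equivalent if they agree on all trees of height less than $2(d+1)(n_1+1)(n_2+1)$.*

*Proof.* Make both automata total and run them in parallel. This gives $K=(n_1+1)(n_2+1)$ states and two registers, which hold the two weights. Let $P_q^j$ be the span of the register vectors of the trees of height less than $j$ that reach $q$. If there are no such trees, let $P_q^j=\emptyset$.

By Lemma 4 with $w=2$, each sequence $P_q^0\subseteq P_q^1\subseteq\cdots$ increases at most $2(d+1)$ times. Hence there is $j\le2(d+1)K$ with $P_q^j=P_q^{j+1}$ for all $q$. By Lemma 6(b) and induction on trees, the register vector of every tree reaching $q$ lies in $P_q^j$.

In state $q$, the two coefficients are unary monomials in the registers. They agree on a set spanning $P_q^j$, and therefore on all of $P_q^j$. □

We can now state the main result.

**Theorem 19 (cf. [7, Corollary 8]).** *Let $\mathbb S$ be a semifield of finite centralizer dimension $d$. There is a MAT learner, using (O1)–(O3), that submits only dwta and returns a minimal dwta for every series $\psi$ computed by a dwta over $\mathbb S$.*

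*If $\psi$ has a total dwta with $n$ states, then the hypotheses have at most $(2n+2)^{d+1}$ states. The learner asks $O((d+1)n^2)$ equivalence queries and*
$$O\Big((d+1)^2n^4\big(|\Sigma|(2n+2)^{3(d+1)r}+\ell\big)\Big)$$
*coefficient queries. It need not know $n$ or $\ell$.*

*Proof.* Run Algorithm 3 with $w=1$. Before each equivalence query, solve $E(H)$ and submit the resulting dwta in place of $H$. If there is no solution, proceed to the next $N$. By Lemma 17, this does not happen for $N\ge n$, and every submitted dwta has the same counterexamples as its $H$. So Theorem 14 and Corollary 16 apply, and we obtain a dwta $B$ for $\psi$ within the stated bounds.

Now enumerate the unweighted partial deterministic automata with designated final states, by increasing number of states. For each, regard the transition weights and the weights of the final states as unknowns in $G$. On any tree, the coefficient is then either zero or a product of unknowns.

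Compare these coefficients with those of $B$ on the finitely many trees of Lemma 18. Discard the candidate if its zeros differ from those of $B$. Otherwise, apply (O3) to the resulting equations. By Lemma 18, they are solvable exactly if the candidate can be weighted so as to compute $\psi$. The first success gives a minimal dwta, and it occurs no later than at the size of $B$. This stage asks no queries. □

For $d=0$, operation (O3) is unnecessary. In that case $h=b=1$, the states are single trees, and their rows are pairwise nonproportional. The system $E(H)$ is solved by taking $u_X=v_X=1$ and reading off the other unknowns. The approved dwta is already minimal, since its states have nonzero rows and trees sharing a state in any dwta have proportional rows. Thus the learnability result of [7] is recovered.

We do not know whether the exponent in Theorem 19 has to grow with $d$.

## 7 Two limitations

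First, commutativity cannot be dropped without some replacement. The following holds regardless of the learner's computing power.

**Theorem 20.** *There is a semifield over which no deterministic MAT learner identifies all series computed by dwta with two states.*

*Proof.* Let $G$ be the group of increasing bijections of $\mathbb R$ under composition. Composition distributes over the pointwise maximum on both sides, so adjoining a zero gives a semifield.

Fix $x\in G\setminus\{1\}$ that is the identity outside $[0,1]$. Let $x_k$ be its translated copy acting on $[k,k+1]$. Take any integer sequence with $k_0=0$ and $k_{j+1}\ge k_j+2$. By linear interpolation, there is $g\in G$ that translates each interval $[k_j,k_j+1]$ onto $[k_{j+1},k_{j+1}+1]$. Then $g^jxg^{-j}=x_{k_j}$.

Consider the dwta with leaves $s,t$, a binary symbol $f$, and
$$\delta(s)=(p,g),\quad\delta(t)=(q,x),\quad\delta(f[p,q])=(q,g^{-1}),\quad\lambda(p)=0,\quad\lambda(q)=1.$$
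The tree obtained by applying $f[s,\Box]$ to $t$ exactly $j$ times has coefficient $x_{k_j}$. All other trees have coefficient zero.

We obtain uncountably many series, all with coefficients in the countable set $\{0,x_0,x_1,\dots\}$. As there are only countably many trees, the teacher can produce only countably many finite sequences of answers. Such a sequence determines the output of a deterministic learner. Hence the learner identifies at most countably many of these series. □

Second, the minimization in Theorem 19 is hard as soon as two weights fail to commute.

**Theorem 21.** *Let $\mathbb S$ be any noncommutative semifield. Given a ranked alphabet, a dwta over it, and a number $k$, it is NP-hard to decide whether an equivalent dwta with at most $k$ states exists. This holds even if the weights of the given dwta come from a fixed finite set.*

*Proof.* Fix $x,z\in G$ such that $x'=zxz^{-1}$ differs from $x$. We reduce from the maximum cut problem for unweighted graphs, which is NP-hard [12]. Let $(V,E)$ be a graph with $0\notin V$.

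For $i\in V\cup\{0\}$, take a leaf $a_i$ and a unary symbol $e_i$, and put $\psi(e_i[a_i])=1$. A *test* is a tuple $(i,j,g,g')$ with $i\neq j$ and $g,g'\in G$. Each test used below receives its own binary symbol $f$ and leaves $s,t$, with
$$\psi(f[a_i,s])=\psi(f[a_j,s])=1,\qquad\psi(f[a_i,t])=g,\qquad\psi(f[a_j,t])=g'.$$
All remaining coefficients are zero. A dwta for $\psi$ is obtained by using one state for each leaf and one final state.

A family $(v_i)$ of group elements *passes* the test if $v_i^{-1}gv_i=v_j^{-1}g'v_j$. Let $\theta$ be the number of tests, and let $\mu$ be the largest number passed by one family. We claim that a minimal dwta has
$$|V|+2+2\theta-\mu\tag{8}$$
states.

Trees that reach the same state have nonzero coefficients in the same contexts. Hence separate states are needed for each $a_i$, for the leaves of each test, and for the trees with nonzero coefficient. Put $v_i=\mathrm{wt}(a_i)$. If the leaves $s,t$ of a test share a state, then $y=\mathrm{wt}(t)\mathrm{wt}(s)^{-1}$ satisfies $g=v_iyv_i^{-1}$ and $g'=v_jyv_j^{-1}$. So the test is passed, and (8) is a lower bound.

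Conversely, take an optimal family and give $a_i$ the weight $v_i$. For a passed test, let $s$ and $t$ share a state, with weights $1$ and $v_i^{-1}gv_i$. Give the two $f$-transitions the weights $v_i^{-1}$ and $v_j^{-1}$. For any other test, use two states, so that its four coefficients can be set independently. One final state suffices. This proves (8).

Now let $m=2|E|+1$. For each $i\in V$, use $m$ copies of each of the tests
$$(0,i,z,z),\qquad(0,i,x,x),\qquad(0,i,x,x').$$
For each edge $\{i,j\}$, use $(i,j,x,x')$ and $(j,i,x,x')$. Multiplying all $v_i$ on the right by the same element does not affect any test, so we may assume $v_0=1$.

Let $M=Z(\{x,z\})$. A vertex $i$ passes at most two of its three kinds of test, and it passes two exactly if $v_i\in M\cup zM$. The constant family passes $2m|V|$ tests, and $m>2|E|$. Hence every optimal family satisfies $v_i\in z^{\pi(i)}M$ for some $\pi\colon V\to\{0,1\}$.

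Such a family passes $(i,j,x,x')$ exactly if $z^{\pi(j)-\pi(i)-1}$ commutes with $x$. An edge with $\pi(i)=\pi(j)$ therefore contributes nothing. Every other edge contributes $\kappa$ passed tests, where $\kappa=2$ if $z^2$ commutes with $x$, and $\kappa=1$ otherwise. Since every $\pi$ can occur,
$$\mu=2m|V|+\kappa\cdot\mathrm{maxcut}(V,E).$$
Together with (8), this completes the reduction. □
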